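# On the Uniform Convergence of the Empirical Maximum Entropy on the Mean Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** King-Roskamp, Rioux, Choksi and Hoheisel proved that the empirical *Maximum Entropy on the Mean (MEM)* reconstruction converges at the rate $n^{-1/2}$ for each fixed observation. We determine how much of this result survives when one bound must serve all observations. We assume a compactly supported prior, an injective forward operator, and a convex, smooth, supercoercive fidelity term, such as the quadratic one. Let $\omega(t)$ be the largest diameter of a cap of prior mass at most $t$ in the convex hull of the support. The method is uniformly consistent if and only if $\omega(t)\to0$ as $t\to0$. For a prior with a density, this means that the hull is strictly convex. For every prior other than a point mass, the best exponent in a uniform polynomial rate is the smaller of $1/2$ and the decay exponent of $\omega$. For every bounded density on $\mathbb R^m$, $m\ge2$, the largest error over all observations is at least of order $(\log n/n)^{1/(m+1)}$, and the uniform prior on a ball attains this order.

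## 1. Introduction

Consider the recovery of a signal $x\in\mathbb R^m$ from an observation $b\approx Ax$, where $A\in\mathbb R^{d\times m}$. Given a compactly supported prior $\mu$, a convex fidelity term $g$ and a weight $\alpha>0$, the *Maximum Entropy on the Mean (MEM) method* [14] returns
$$
x_\mu(b)=\operatorname*{argmin}_{x\in\mathbb R^m}\{\alpha g(Ax-b)+\kappa_\mu(x)\},\qquad \kappa_\mu(x)=\inf\{\mathrm{KL}(Q\|\mu):\mathbb E_Q[X]=x\}.
$$
The *empirical MEM method* replaces $\mu$ by the empirical measure $\hat\mu_n$ of independent samples $X_1,\dots,X_n$ from $\mu$. For quadratic $g$, an error bound of order $n^{-1/4}$ was obtained in [12]. For every convex $g$ with $1/\beta$-Lipschitz gradient, King-Roskamp, Rioux, Choksi and Hoheisel [13, Theorem 3.1] improved this to
$$
\mathbb E\|x_{\hat\mu_n}(b)-x_\mu(b)\|\le \frac{2R(1+S)}{\sqrt n}\,e^{2R\|A\|\,\|z_\mu(b)\|},\qquad S:=\frac{\alpha\|A\|^2R^2}{\beta}. \tag{1}
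$$
Here $R$ is the largest norm of a point of $\operatorname{supp}\mu$, and $z_\mu(b)$ is the dual solution.

For quadratic $g$, the constant in (1) grows exponentially with $\|b\|$. A training set, however, is collected once and then used for whatever observation arrives. We therefore ask whether the dependence on $b$ can be removed, and study
$$
r_n:=\sup_{b\in\mathbb R^d}\mathbb E\|x_{\hat\mu_n}(b)-x_\mu(b)\|,\qquad D_n:=\sup_{b\in\mathbb R^d}\|x_{\hat\mu_n}(b)-x_\mu(b)\|.
$$
The second quantity allows the observation to depend on the training set, and $r_n\le\mathbb E D_n$.

Our first aim is to describe their behavior for each individual prior. Put $K=\operatorname{conv}\operatorname{supp}\mu$ and define the *cap modulus*
$$
\omega(t):=\sup\{\operatorname{diam}(K\cap H): H\text{ an open half-space},\ \mu(H)\le t\}.
$$
A large observation pushes the reconstruction into a cap of $K$. If the cap is light and wide, the outcome is decided by a few samples that may lie far apart. We show that this is the only obstruction to uniform consistency and, up to logarithms, to a uniform parametric rate.

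Our second aim is to quantify the obstruction for priors with a density. The exponent in (1) is independent of the dimension, but the uniform exponent is not.

Assume in addition that $A$ is injective and $g$ is supercoercive. This covers the denoising and deblurring models in the experiments of [13]. Our contributions are as follows.

1. For every prior other than a point mass, the best polynomial exponent for both $r_n$ and $\mathbb E D_n$ is $\min\{a(\mu),1/2\}$, where $a(\mu):=\sup\{a\ge0:\omega(t)=O(t^a)\text{ as }t\to0\}$ (Theorem 3.1).
2. No estimator has uniform risk of smaller order than $\omega(1/n)$ over the priors on $K$ within total variation distance $1/n$ of $\mu$ (Proposition 3.8).
3. The conditions $r_n\to0$, $D_n\to0$ almost surely, and $\omega(t)\to0$ are equivalent, and we restate them in terms of the faces of $K$ (Theorem 4.1). They fail for the uniform prior on $[0,1]^m$ when $m\ge2$.
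4. For $m\ge2$, every prior with a bounded density has $\mathbb E D_n\gtrsim(\log n/n)^{1/(m+1)}$. This is sharp, including the logarithm. For $m\ge3$, no prior with a density has $\mathbb E D_n=O(n^{-1/2})$ (Theorem 5.1).

In view of (1), the lower bounds on $r_n$ must use observations of unbounded norm. For denoising on the cube, growth of order $n^{1/(m-1)}$ already suffices (Example 6.1).

The problem reduces to estimating the means of all exponential tilts of $\mu$. For one tilt this is self-normalized importance sampling [1, 5, 7], and uniformity over compact sets of tilts is classical [9]. Recent work lets the tilt grow with $n$ under tail assumptions [11] and uses the reweighted sample for generation [16]. In the language of softmax attention, [6] bounds the error over a ball of tilts, with a constant that grows exponentially in the radius. We know of no earlier characterization of convergence over all tilts.

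The use of light caps comes from the theory of random polytopes [3, 4]. For uniform samples from a smooth, positively curved body, the Hausdorff error of the convex hull has order $(\log n/n)^{2/(m+1)}$ [2]. The rate in item 4 is the width of a cap of that height. Our lower bound needs no regularity of the support.

Section 2 collects preliminaries. Sections 3, 4 and 5 treat rates, consistency and priors with a density. Section 6 gives examples.

*Notation:* Norms are Euclidean and $B(x,r)$ is a closed ball. We write $\mathcal P(K)$ for the probability measures on $K$, and $\mu|_E$ for the unnormalized restriction of $\mu$ to $E$. We put $K_n=\operatorname{conv}\{X_1,\dots,X_n\}$, $\ell(t)=\log(e/t)$ and $\operatorname{diam}\emptyset=0$.

## 2. Preliminaries

### 2.1. Tools from convex geometry

For a nonempty compact convex set $P$, let $h_P(u)=\max_{x\in P}\langle u,x\rangle$, and let $P(u)$ be the face on which this maximum is attained. By [18, Theorem 1.7.2],
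$$
h_{P(u)}(y)=\lim_{s\to\infty}\big(h_P(su+y)-h_P(su)\big). \tag{2}
$$
Since $h_P$ is differentiable almost everywhere, $P(u)$ is a single point for almost every $u$.

For a finite sequence $\mathbf u=(u_1,\dots,u_k)$, write $P[\mathbf u]=P(u_1)\cdots(u_k)$. Every nonempty face of $P$ has this form, because a proper face lies in an exposed face of smaller dimension than $P$. Every non-extreme point of $P$ lies in the relative interior of a face of positive dimension.

### 2.2. Tools from probability theory

The *half-space depth* of a point $x$ is
$$
\operatorname{dep}(x)=\inf\{\mu(H):H\text{ an open half-space},\ x\in H\};
$$
see [17] for a survey. A closed half-space is a decreasing intersection of open ones, so any closed half-space containing $x$ also has mass at least $\operatorname{dep}(x)$.

**Lemma 2.1 (Depth).**

*(i) The sets $\{\operatorname{dep}\ge t\}$ are convex.*

*(ii) If $\mu(E)>0$, the depth is positive on the relative interior of $\operatorname{conv}\operatorname{supp}(\mu|_E)$.*

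*(iii) A compact segment on which $\operatorname{dep}<t$ is covered by two open half-spaces of mass less than $t$.*

*Proof.* (i) The set is the intersection of the complements of all open half-spaces of mass less than $t$.

(ii) Let $F$ be this hull and $x$ a relative interior point. Choose $r>0$ and finitely many points $x_i\in\operatorname{supp}(\mu|_E)$ whose hull contains $B(x,r)\cap\operatorname{aff}F$. Every half-space containing $x$ then contains one of the sets $F\cap B(x_i,r)$, each of which has positive mass.

(iii) Let the segment be $[x,x']$. Consider the set of its points $w$ for which $[x,w]$ lies in an open half-space of mass less than $t$, and the analogous set for $[w,x']$. Both sets are nonempty and relatively open. They cover the segment, because a half-space containing $w$ contains $x$ or $x'$. By connectedness they intersect. ∎

Let $\mathcal W$ be the class of intersections of two open half-spaces. Its VC dimension is $O(m)$. The relative approximation theorem of Li, Long and Srinivasan [15], in the form given in [10], therefore reads as follows.

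**Theorem 2.2 (Relative approximation).** *There is an absolute constant $c_0\ge1$ with the following property. If $p,\varepsilon,\delta\in(0,1)$ and $n\varepsilon^2p\ge c_0(m\ell(p)+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$
|\hat\mu_n(W)-\mu(W)|\le\varepsilon\max\{p,\mu(W)\}\quad\text{for all }W\in\mathcal W.
$$

In particular, $\eta_n:=\sup_{W\in\mathcal W}|\hat\mu_n(W)-\mu(W)|$ tends to $0$ almost surely.

### 2.3. The MEM problem and tilted means

Our standing assumptions, besides compactness of $\operatorname{supp}\mu$, are the following.

> **(A1)** $g:\mathbb R^d\to\mathbb R$ is convex, and $\nabla g$ is $1/\beta$-Lipschitz.
>
> **(A2)** $A$ is injective, and $g(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.

For $\nu\in\mathcal P(K)$, let $L_\nu(y)=\log\int e^{\langle y,x\rangle}d\nu(x)$. Its gradient is the mean of $\nu$ tilted by $y$, and is $R^2$-Lipschitz [13, Lemma 3.11]. Since $\kappa_\nu=L_\nu^*$, the primal and dual solutions $x_\nu(b),z_\nu(b)$ are the unique solution of
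$$
x=\nabla L_\nu(A^\top z),\qquad z=-\alpha\nabla g(Ax-b). \tag{3}
$$
The upper bound in the next lemma is the stability argument of [13]. We also need its converse.

**Lemma 2.3 (Reduction to tilts).** *Let $\nu,\nu'\in\mathcal P(K)$ and $y=A^\top z_\nu(b)$. Under (A1), the numbers*
$$
\|x_{\nu'}(b)-x_\nu(b)\|\quad\text{and}\quad\|\nabla L_{\nu'}(y)-\nabla L_\nu(y)\|
$$
*are within a factor $1+S$ of each other. Under (A2), every $y\in\mathbb R^m$ arises from some $b$.*

*Proof.* Let $(x,z)$ and $(x',z')$ solve (3) for $\nu$ and $\nu'$, and put $\tilde x=\nabla L_{\nu'}(y)$. Cocoercivity of $\nabla g$ and monotonicity of $\nabla L_{\nu'}$ give
$$
\tfrac\beta\alpha\|z'-z\|^2\le\langle z'-z,A(x-x')\rangle\le\langle z'-z,A(x-\tilde x)\rangle.
$$
Hence
$$
\|x'-\tilde x\|\le R^2\|A\|\|z'-z\|\le S\min\{\|x-x'\|,\|x-\tilde x\|\},
$$
and the triangle inequality gives the first claim.

Under (A2), both $A^\top$ and $\nabla g$ are onto. Given $y$, choose $z$ and $w$ with $A^\top z=y$ and $\nabla g(w)=-z/\alpha$, and take $b=A\nabla L_\nu(y)-w$. ∎

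Thus $r_n$ and $D_n$ are within a factor $1+S$ of, respectively,
$$
r_n^\circ:=\sup_y\mathbb E\|\nabla L_{\hat\mu_n}(y)-\nabla L_\mu(y)\|,\qquad D_n^\circ:=\sup_y\|\nabla L_{\hat\mu_n}(y)-\nabla L_\mu(y)\|.
$$
These quantities control the distance between corresponding faces of $K_n$ and $K$. The largest such distance is known as the Demyanov metric [8].

**Lemma 2.4 (Comparison of faces).** *For every finite sequence $\mathbf u$ and every unit vector $y$,*
$$
|h_{K_n[\mathbf u]}(y)-h_{K[\mathbf u]}(y)|\le D_n^\circ.
$$
*If $\mathbf u$ and $y$ are deterministic, the expectation of the left side is at most $r_n^\circ$.*

*Proof.* The function $f=L_{\hat\mu_n}-L_\mu$ satisfies
$$
|f(y)-f(y')|\le D_n^\circ\|y-y'\|,\qquad \mathbb E|f(y)-f(y')|\le r_n^\circ\|y-y'\|.
$$
Both properties pass to pointwise limits of $f(sy)/s$ and of $f(su+y)-f(su)$, the second by Fatou's lemma. As $s\to\infty$, the first limit is $h_{K_n}-h_K$. Apply (2) repeatedly, and finally take $y'=0$. ∎

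## 3. Uniform rates in expectation

The main result of this section bounds $\omega$ in terms of the errors, and the errors in terms of $\omega$.

**Theorem 3.1 (Uniform rates).** *Assume (A1) and (A2). Let $\mu$ be compactly supported and not a point mass.*

*(i) For $n\ge2$,*
$$
\omega\Big(\frac1{2n}\Big)\le864\,(1+S)\sum_{j\ge0}r_{2^jn}.
$$

*(ii) There is an absolute constant $C$ such that, for $n\ge m$,*
$$
\mathbb E D_n\le C(1+S)\sqrt{\frac mn}\ \sup\Big\{\frac{\omega(t)\,\ell(t)^{3/2}}{\sqrt t}:\ 0<t\le1,\ nt\ge m\ell(t)\Big\}.
$$

*(iii) For $0<a\le1/2$,*
$$
r_n=O(n^{-a})\ \Longrightarrow\ \omega(t)=O(t^a)\ \Longrightarrow\ \mathbb E D_n=O(n^{-a}\log^{1+a}n).
$$
*The supremum of the $a\ge0$ with $r_n=O(n^{-a})$ equals $\min\{a(\mu),1/2\}$, and the same holds for $\mathbb E D_n$. If $\omega(t)=O(t^{1/2}\ell(t)^{-3/2})$, then $\mathbb E D_n=O(n^{-1/2})$.*

**Remark 3.2 (Role of (A2)).** Part (ii) does not use (A2). The lower bound does need a growth condition on $g$. If $g$ is Lipschitz, then $z_\mu(b)$ is bounded by (3), and (1) is already uniform in $b$.

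The proof has three steps.

1. If a cap of mass at most $1/n$ contains distant points of depth about $1/n$, we rotate its boundary to find a deterministic direction in which the extreme sample fluctuates.
2. Summing over dyadic layers of depth gives (i).
3. For (ii), convexity of $K$ controls every point in terms of a single cap. If that cap is light, both tilted means lie close to it. Otherwise Theorem 2.2 applies.

### 3.1. The lower bound

**Lemma 3.3 (Deep points in light caps).** *Let $n\ge2$, and let $H$ be an open half-space with $\mu(H)\le1/n$. Then*
$$
\operatorname{diam}\{x\in H:\operatorname{dep}(x)\ge1/(2n)\}\le216\,r_n^\circ.
$$

*Proof.* For $u\in\mathbb R^m$, let $T(u)$ be the average of the samples that maximize $\langle u,\cdot\rangle$. Then $\nabla L_{\hat\mu_n}(su)\to T(u)$ as $s\to\infty$. If $v(u)$ is a cluster point of $\nabla L_\mu(su)$, bounded convergence gives
$$
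\mathbb E\|T(u)-v(u)\|\le r_n^\circ. \tag{4}
$$
We also use an elementary estimate. If $E,E'$ are disjoint, $\mu(E)\ge1/(6n)$ and $\mu(E')\le1/n$, then
$$
\mathbb P(\text{the sample meets }E\text{ and misses }E')\ge(1-1/n)^n(1-e^{-1/6})>1/27. \tag{5}
$$

Write $H=\{\langle u,\cdot\rangle>c\}$, and fix $x\in H$ of depth at least $1/(2n)$. It suffices to show that $\lambda:=\|x-v(u)\|\le108\,r_n^\circ$. Assume $\lambda>0$ and put
$$
\tau=\frac{x-v(u)}\lambda,\qquad \xi(w)=\langle\tau,w-v(u)\rangle,\qquad E_0=H\cap\{\xi>\lambda/2\}.
$$

Suppose first that $\mu(E_0)\ge1/(6n)$. If the sample meets $E_0$ and misses $H\setminus E_0$, then $\xi(T(u))>\lambda/2$. So (4) and (5) give $\lambda\le54\,r_n^\circ$.

Now suppose that $\mu(E_0)<1/(6n)$. For $s\in[0,1]$, let $u_s=(1-s)u+s\tau$ and
$$
G_s=\{w:\langle u_s,w-x\rangle\ge0\},\qquad G_s^-=G_s\cap\{\xi\le\lambda/2\},\qquad G_s^+=G_s\cap\{\xi\ge\lambda\}.
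$$
Each $G_s$ is a closed half-space containing $x$, or all of $\mathbb R^m$. Hence $\mu(G_s)\ge1/(2n)$. A point $w\in G_s\setminus G_s^+$ has $\langle\tau,w-x\rangle<0$, which forces $s<1$ and $\langle u,w-x\rangle\ge0$. Therefore
$$
G_s\setminus G_s^+\subset H,\qquad G_s\setminus(G_s^-\cup G_s^+)\subset E_0. \tag{6}
$$
The map $s\mapsto\mu(G_s^+)$ is upper semicontinuous, since $\{(s,w):w\in G_s^+\}$ is closed. Moreover, $G_0^+\subset E_0$ and $G_1^+=G_1$. So there is a least $s_*\in(0,1]$ with $\mu(G_{s_*}^+)\ge1/(6n)$.

For $s<s_*$, (6) gives $\mu(G_s\setminus G_s^-)<1/(3n)$, and hence $\mu(G_s^-)\ge1/(6n)$. By (5),
$$
\mathbb P\big(\xi(T(u_s))\le\lambda/2\big)\ge1/27\qquad(s<s_*).
$$
On the other hand, by (5) and (6), with probability at least $1/27$ the sample meets $G_{s_*}^+$ and misses the rest of $G_{s_*}$. On this event, every sample maximizing $\langle u_{s_*},\cdot\rangle$ has $\xi\ge\lambda$. For a fixed sample and $s$ close enough to $s_*$, the maximizers for $u_s$ are among those for $u_{s_*}$. By Fatou's lemma, some deterministic $s<s_*$ therefore satisfies
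$$
\mathbb P\big(\xi(T(u_s))\ge\lambda\big)\ge1/54.
$$
For this $s$ and every real $c'$,
$$
\mathbb E|\xi(T(u_s))-c'|\ge\tfrac1{54}\big((c'-\lambda/2)_++(\lambda-c')_+\big)\ge\lambda/108.
$$
Applying (4) to $u_s$ completes the proof. ∎

**Corollary 3.4 (Layers of depth).** *For every segment $I$ and every $n\ge2$, the set $\{x\in I:1/(2n)\le\operatorname{dep}(x)<1/n\}$ has length at most $864\,r_n^\circ$.*

*Proof.* By Lemma 2.1(i), the set consists of at most two intervals. By Lemma 2.1(iii), each compact subinterval is covered by two open half-spaces of mass less than $1/n$. Apply Lemma 3.3 to each of them. ∎

*Proof of Theorem 3.1(i).* Let $H$ be an open half-space with $\mu(H)\le1/(2n)$. The relative interior points of $K$ that lie in $H$ are dense in $K\cap H$. On a segment joining two such points, the depth lies in $(0,1/n)$, by Lemma 2.1(ii). Sum Corollary 3.4 over $n,2n,4n,\dots$ and use Lemma 2.3. ∎

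### 3.2. The upper bound

Fix $y\ne0$ and $v\in K(y)$. Put $Y(x)=\langle y,v-x\rangle$, which is nonnegative on $K$, and define
$$
\Phi(s)=\mu(Y<s),\qquad Z=\int e^{-Y}d\mu,\qquad M=\frac1Z\int Ye^{-Y}d\mu,\qquad \bar x=\nabla L_\mu(y).
$$
Let $\hat\Phi,\hat Z,\hat M,\hat x$ be the same quantities for $\hat\mu_n$, with the same $Y$. The function $\Phi$ is left continuous. By Fubini's theorem,
$$
\int_0^\infty e^{-s}\Phi(s)\,ds=Z,\qquad\int_0^\infty se^{-s}\Phi(s)\,ds=Z(1+M), \tag{7}
$$
and likewise for $\hat\Phi$.

**Lemma 3.5 (Estimates for tilted means).** *Let $\sigma>0$ and $t\in(0,1]$.*

*(i) If $\Phi(\sigma)\le t$, then $\|x-v\|\le\omega(t)(1+Y(x)/\sigma)$ for $x\in K$. Hence*
$$
\|\bar x-v\|\le\omega(t)(1+M/\sigma),\qquad\|\hat x-v\|\le\omega(t)(1+\hat M/\sigma).
$$

*(ii) If $\Phi(s),\hat\Phi(s)\ge t/2$ for all $s>\sigma$, then $Z,\hat Z\ge te^{-\sigma}/2$ and $M,\hat M\le\sigma+\ell(t)$.*

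*(iii) Let $\Delta(s)=\sup\{\|x-\bar x\|:x\in K,\ Y(x)<s\}$. Let $\eta(s)$ be the supremum of $|\hat\mu_n(W)-\mu(W)|$ over the sets $W\in\mathcal W$ contained in $\{Y<s\}$. Then*
$$
\|\hat x-\bar x\|\le\frac2{\hat Z}\int_0^\infty e^{-s}\Delta(s)\eta(s)\,ds.
$$

*Proof.* (i) Both $v$ and $v+(x-v)/(1+Y(x)/\sigma)$ lie in the cap $K\cap\{Y<\sigma\}$, whose diameter is at most $\omega(t)$. Average the resulting inequality under the two tilted measures.

(ii) The bounds on $Z$ and $\hat Z$ follow from (7). The tilted mean of $e^Y$ is $1/Z$, so Jensen's inequality gives $M\le\log(1/Z)$. The same holds for $\hat M$.

(iii) Since $\int(x-\bar x)e^{-Y}d\mu=0$,
$$
\hat Z(\hat x-\bar x)=\int_0^\infty e^{-s}\int_{\{Y<s\}}(x-\bar x)\,d(\hat\mu_n-\mu)(x)\,ds.
$$
For a unit vector $u$, put $\varphi=\langle u,\cdot-\bar x\rangle$. On $K\cap\{Y<s\}$ we have
$$
\varphi=\int_0^{\Delta(s)}(\mathbf 1_{\{\varphi>r\}}-\mathbf 1_{\{\varphi<-r\}})\,dr.
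$$
So the inner integral has norm at most $2\Delta(s)\eta(s)$. ∎

Put $C_0=8c_0$. For $n>C_0m$, let $t_n\in(0,1)$ solve $nt_n=C_0m\ell(t_n)$. Let $\mathcal G_n$ be the event that
$$
|\hat\mu_n(W)-\mu(W)|\le\tfrac12\max\{t_n,\mu(W)\}\quad\text{for all }W\in\mathcal W,
$$
and set
$$
\Gamma_n=\sup\Big\{\frac{|\hat\mu_n(W)-\mu(W)|}{\sqrt{t\ell(t)/n}}:\ t_n\le t\le1,\ W\in\mathcal W,\ \mu(W)\le t\Big\}.
$$

**Lemma 3.6 (Deviation bounds).** *We have $\mathbb P(\mathcal G_n^c)\le\sqrt{C_0m/n}$ and $\mathbb E[\Gamma_n\mathbf 1_{\mathcal G_n}]\le C\sqrt m$, with $C$ absolute.*

*Proof.* Theorem 2.2 with $p=\delta=t_n$ and $\varepsilon=1/2$ gives $\mathbb P(\mathcal G_n^c)\le t_n$. Since $t\ell(t)\le1$ on $(0,1]$, we have $t_n^2\le C_0m/n$.

Next fix $\gamma\ge1$. For $p=2^{-j}$, $j\ge1$, put $\delta_p=pe^{-\gamma}$ and $\varepsilon_p^2=3c_0m\gamma\ell(p)/(np)$. Apply Theorem 2.2 for every such $p$ with $\varepsilon_p<1$. The total failure probability is at most $e^{-\gamma}$.

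Suppose that none of these applications fails and that $\mathcal G_n$ holds. Given $t\in[t_n,1]$, choose such a $p$ in $[t/2,t)$. Every $W\in\mathcal W$ with $\mu(W)\le t$ satisfies $|\hat\mu_n(W)-\mu(W)|\le\varepsilon_pt$; when $\varepsilon_p\ge1$, this follows from $\mathcal G_n$. As $\ell(p)\le2\ell(t)$, we obtain $\Gamma_n\le\sqrt{12c_0m\gamma}$. Integrate this tail bound. ∎

*Proof of Theorem 3.1(ii).* We always have $D_n\le\operatorname{diam}K=\omega(1)$. The term $t=1$ therefore covers the case $n\le C_0m$ and, by Lemma 3.6, the contribution of $\mathcal G_n^c$.

Work on $\mathcal G_n$ and fix $y\ne0$. We choose $\sigma\ge1$ and $t\ge t_n$ as follows.

- If $\Phi(1)\le t_n$, put $t=t_n$ and $\sigma=\sup\{s:\Phi(s)\le t_n\}$.
- If $\Phi(1)>t_n$, put $t=\Phi(1)$ and $\sigma=1$.

In both cases,
$$
\Phi(\sigma)\le t\le\Phi(s),\qquad\tfrac12\Phi(s)\le\hat\Phi(s)\le\tfrac32\Phi(s)\qquad(s>\sigma). \tag{8}
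$$
By Lemma 3.5(ii), $N:=1+\max\{M,\hat M\}/\sigma$ is at most $3\ell(t)$. We claim that
$$
\|\hat x-\bar x\|\le C(\sqrt m+\Gamma_n)\,N\,\omega(t)\sqrt{\frac{\ell(t)}{nt}}. \tag{9}
$$
In the first case, Lemma 3.5(i) gives $\|\hat x-\bar x\|\le2N\omega(t_n)$. This implies (9), by the definition of $t_n$.

In the second case, Lemma 3.5(i) gives $\Delta(s)\le\omega(t)(2+s+M)$. Since $\Phi(s+1)\ge t$ and $\ell(t)/t$ is decreasing,
$$
\eta(s)\le\Gamma_n\,\Phi(s+1)\sqrt{\ell(t)/(nt)}.
$$
Put $Z_1=\int_0^\infty e^{-s}\Phi(s+1)\,ds\ge Z$. By (7) and (8),
$$
\hat Z\ge\frac{Z_1}{2e},\qquad\int_0^\infty se^{-s}\Phi(s+1)\,ds\le eZ(1+M)\le eZ_1(1+M).
$$
Substituting these bounds in Lemma 3.5(iii) proves (9).

Now take the supremum over $y$, which includes $y=0$ by continuity. Lemmas 2.3 and 3.6 complete the proof. ∎

*Proof of Theorem 3.1(iii).* The first implication follows from (i) and the monotonicity of $\omega$. Every $t$ admitted in (ii) satisfies $t\ge(\log n)/(2n)$, and $t^{a-1/2}\ell(t)^{3/2}$ is decreasing. This gives the second implication. The final assertion is immediate from (ii). Lastly, at $y=0$ the tilted mean is the sample mean. The central limit theorem then gives $r_n^\circ\gtrsim n^{-1/2}$, so neither exponent exceeds $1/2$. ∎

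One logarithm disappears when the mass of a cap grows at most polynomially with its height.

**Proposition 3.7 (Regular caps).** *Assume (A1). Suppose that $\Phi(\lambda s)\le C_1\lambda^k\Phi(s)$ for all $y\ne0$, $s>0$ and $\lambda\ge1$. Then Theorem 3.1(ii) holds with $\ell(t)^{1/2}$ in place of $\ell(t)^{3/2}$, and with $C$ depending on $C_1$ and $k$.*

*Proof.* By (7) and (8),
$$
1+\hat M\le2\sigma+\frac{\int_0^\infty re^{-r}\hat\Phi(2\sigma+r)\,dr}{\int_0^\infty e^{-r}\hat\Phi(2\sigma+r)\,dr}\le2\sigma+3C_1\int_0^\infty r(1+r)^ke^{-r}dr.
$$
The same bound holds for $1+M$. So $N$ in (9) is bounded by a constant. ∎

### 3.3. Other estimators

The obstruction measured by $\omega$ is not special to the empirical prior. A two-point argument shows this.

**Proposition 3.8 (Local minimax bound).** *Assume (A1) and (A2), and let $n\ge2$. Let $\mathcal N_n$ be the set of $\nu\in\mathcal P(K)$ within total variation distance $1/n$ of $\mu$. Every estimator $\tilde x(b)$ based on $n$ independent samples satisfies*
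$$
\sup_{\nu\in\mathcal N_n}\sup_b\ \mathbb E_\nu\|\tilde x(b)-x_\nu(b)\|\ge\frac{\omega(1/n)}{8(1+S)}.
$$

*Proof.* Let $H=\{\langle u,\cdot\rangle>c\}$ have mass at most $1/n$, and let $v,v'\in K\cap H$. Since $H$ meets $K$, it meets the support, so $\mu(H)>0$. Form $\nu,\nu'\in\mathcal N_n$ by moving all the mass of $H$ to $v$ and to $v'$, respectively. As $s\to\infty$, their means tilted by $su$ tend to $v$ and $v'$. By Lemma 2.3,
$$
\sup_b\|x_\nu(b)-x_{\nu'}(b)\|\ge\|v-v'\|/(1+S).
$$
Both sample laws dominate $(\mu|_{H^c})^{\otimes n}$, which has mass at least $1/4$. For each $b$, the two risks therefore sum to at least $\frac14\|x_\nu(b)-x_{\nu'}(b)\|$. ∎

Every $\nu\in\mathcal N_n$ has cap modulus at most $\omega(t+1/n)$. Hence, if $\omega(t)\asymp t^a$ with $0<a\le1/2$, Theorem 3.1(ii) shows that empirical MEM is minimax optimal on $\mathcal N_n$ up to a factor of order $\log^{1+a}n$.

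## 4. Uniform consistency

Theorem 3.1 does not settle consistency, since the series in (i) may diverge and (ii) loses logarithms. The following criterion is exact.

**Theorem 4.1 (Characterization of uniform consistency).** *Assume (A1) and (A2). For a compactly supported prior $\mu$, the following are equivalent.*

*(i) $r_n\to0$.*

*(ii) Every face $F$ of $K$ of positive dimension equals $\operatorname{conv}\operatorname{supp}(\mu|_F)$, and $K$ coincides with a polytope near each of its non-extreme points.*

*(iii) $\omega(t)\to0$ as $t\to0$.*

*(iv) $D_n\to0$ almost surely.*

*If $\mu$ has a density, these conditions hold if and only if $K$ is strictly convex.*

*Proof.* **(i) implies the first half of (ii).** Write $F=K[(u_1,\dots,u_k)]$. Let $F_i$ and $P_i$ be the faces of $K$ and $K_n$ given by $(u_1,\dots,u_i)$. We show by induction that $F_i=\operatorname{conv}\operatorname{supp}(\mu|_{F_i})$. This holds for $F_0=K$. Note that whenever the sample meets $F_i$, the polytope $P_i$ is the hull of the samples in $F_i$.

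Assume the claim for $i$, and suppose that $\mu(F_{i+1})=0$. The sets
$$
E_s=\{x\in F_i:\langle u_{i+1},x\rangle>h_{F_i}(u_{i+1})-s\}
$$
have positive mass, which tends to $0$ as $s\downarrow0$. For $n=\lceil1/\mu(E_s)\rceil$, the probability that exactly one sample lies in $E_s$ tends to $1/e$. On this event, $P_{i+1}$ is a point. But by Lemma 2.4, the width of $P_{i+1}$ in each direction converges in mean to that of $F_{i+1}$, which is not a point. This contradiction shows that $\mu(F_{i+1})>0$.

Consequently, $P_{i+1}\subset\operatorname{conv}\operatorname{supp}(\mu|_{F_{i+1}})\subset F_{i+1}$ with probability tending to $1$. The convergence of support functions in Lemma 2.4 completes the induction.

**(i) implies the second half of (ii).** Let $x\in K$ be non-extreme. By the first half and Lemma 2.1, there are $\tau\ne0$ and $t_0\in(0,1/4)$ such that $\operatorname{dep}\ge t_0$ on $[x-\tau,x+\tau]$. We claim that for some $t_1>0$,
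$$
\mu(H)\ge t_1\quad\text{for every open half-space }H\text{ with }x\in\overline H\text{ and }H\cap K\ne\emptyset. \tag{10}
$$
Take such an $H$ with $\mu(H)<t_0$. Changing the sign of $\tau$ if necessary, we have $x+\tau\in\overline H$. Put $t=\sup_H\operatorname{dep}$, so that $0<t\le\mu(H)$, and choose $w\in H$ with $\operatorname{dep}(w)>t/2$. The segment $\frac12(w+[x,x+\tau])$ lies in $H$, and its depths lie in $(t/2,t]$. It meets at most two dyadic layers of depth. By Corollary 3.4,
$$
\tfrac12\|\tau\|\le1728\sup_{j\ge1/(2t)}r_j^\circ.
$$
Since $r_j^\circ\to0$, this bounds $t$, and hence $\mu(H)$, from below. This proves (10).

Choose $n$ and a sample in $K$ with $\eta_n<t_1$. The complement of the polytope $K_n$ is a finite union of open half-spaces. They contain no sample, so each has mass less than $t_1$. By (10), each either misses $K$ or stays away from $x$. Thus $K=K_n$ near $x$.

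**(ii) implies (iii).** By Lemma 2.1(ii), every non-extreme point of $K$ has positive depth. Let $x$ be such a point. For a small cube $Q$ centered at $x$, the set $K\cap Q$ is a polytope containing no extreme point of $K$. Its finitely many vertices have positive depth. By Lemma 2.1(i), the depth is bounded away from zero on $K\cap Q$.

If (iii) fails, there are open half-spaces $H_j$ with $\mu(H_j)\to0$ and points $x_j,x_j'\in K\cap H_j$ converging to distinct limits. The midpoints $(x_j+x_j')/2$ converge to a non-extreme point, while their depths tend to $0$. This is a contradiction.

**(iii) implies (iv).** Fix $t\in(0,1)$ and suppose that $\eta_n\le t/2$. Fix $y\ne0$ and use the notation of Section 3.2. If $\Phi(\ell(t))>t$, then $\hat Z\ge t^2/(2e)$ by Lemma 3.5(ii). Lemma 3.5(iii) then gives
$$
\|\hat x-\bar x\|\le4e\,t^{-2}\eta_n\operatorname{diam}K.
$$
Otherwise $\sigma=\sup\{s:\Phi(s)\le t\}$ is at least $\ell(t)$, and Lemma 3.5(i) and (ii) give $\|\hat x-\bar x\|\le6\omega(t)$. Hence $\limsup_nD_n^\circ\le6\omega(t)$ almost surely. Let $t\to0$ along a sequence.

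Finally, (iv) implies (i) by bounded convergence. If $\mu$ has a density, proper faces have zero mass. Then (ii) holds exactly when all proper faces are points. ∎

## 5. Priors with a density

Strict convexity gives uniform consistency, but it does not prevent a curse of dimensionality.

**Theorem 5.1 (Sharp lower bound for densities).** *Assume (A1) and (A2). Let $m\ge2$, $\theta\in[0,1]$ and $q=m-1+2\theta$.*

*(i) Let $\mu$ be compactly supported and absolutely continuous, with $\mu(E)\le C_1\operatorname{vol}(E)^\theta$ for all Borel sets $E$. There is $c>0$ such that, almost surely,*
$$
D_n\ge c\Big(\frac{\log n}n\Big)^{1/q}\quad\text{for all large }n.
$$
*In particular, $\mathbb E D_n\gtrsim(\log n/n)^{1/q}$.*

*(ii) If $\theta>0$ and $q\ge2$, the prior on the unit ball with density proportional to $(1-\|x\|^2)^{\theta-1}$ satisfies the hypothesis of (i), and $\mathbb E D_n\asymp(\log n/n)^{1/q}$.*

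The case $\theta=1$ covers all bounded densities, and the prior in (ii) is then uniform. The case $\theta=0$ covers all densities. By Theorem 3.1(iii), the exponent of $r_n$ is also at most $1/q$.

We deduce (i) from a statement about random polytopes.

**Proposition 5.2 (A large facet).** *Let $m\ge2$, and let $\mu$ and $q$ be as in Theorem 5.1(i). There is $c>0$ such that, almost surely for all large $n$, the polytope $K_n$ has a facet of diameter at least $c(\log n/n)^{1/q}$.*

*Proof.* We show that small facets force the sample to meet each of many thin slabs. Constants below may depend on $\mu$. Write points as $(\xi,\zeta)\in\mathbb R^{m-1}\times\mathbb R$, let $\pi$ be the projection onto the first factor, and let $\mathbf e_1,\dots,\mathbf e_{m-1}$ be its standard basis.

*Step 1: the slabs.* Choose $m$ support points whose projections are the vertices of a simplex, and a closed cube $Q$ in its interior. Take balls $U_1,\dots,U_m$ about these points, so small that their projections miss $Q$ and that $Q\subset\pi(\operatorname{conv}\{x_1,\dots,x_m\})$ whenever $x_l\in U_l$. Let $Q'$ be the concentric cube of half the side length. All concave functions $Q\to[-R,R]$ have a common Lipschitz constant $\Lambda$ on $Q'$.

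For small $\varepsilon>0$, put $\rho=7\sqrt m\,\varepsilon$. Take a cubical grid $\xi_1,\dots,\xi_J$ of mesh $\rho$, with $k\asymp1/\varepsilon$ points per side and $J=k^{m-1}$, such that all points $\xi_i\pm\rho\mathbf e_l$ lie in $Q'$. Let
$$
V_i=\{(\xi,\zeta):\|\xi-\xi_i\|<\varepsilon\}.
$$

Let $\Pi$ be a Poisson process of intensity $n\mu$, and let $\Pi'$ be its part outside the cylinders $V_i$. Except on an event of probability at most $me^{-cn}$, the set $\Pi'$ meets every $U_l$. Assume that it does. Over $Q$, the upper boundaries of $\operatorname{conv}\Pi'$ and $\operatorname{conv}\Pi$ are then graphs of concave functions $f\le\bar f$.

Let $a_i$ be the affine majorant of $f$ that touches it at $\xi_i$ and has the gradient of least norm. Put
$$
\delta_i=\sum_{l=1}^{m-1}\big(2f(\xi_i)-f(\xi_i+\rho\mathbf e_l)-f(\xi_i-\rho\mathbf e_l)\big).
$$
The nonnegative convex function $a_i-f$ is at most $\delta_i$ at the points $\xi_i\pm\rho\mathbf e_l$, whose hull contains $B(\xi_i,7\varepsilon)$. Hence
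$$
0\le a_i-f\le\delta_i\quad\text{on }B(\xi_i,7\varepsilon). \tag{11}
$$
Define $T_i=\{(\xi,\zeta)\in V_i:|\zeta-a_i(\xi)|\le\delta_i\}$. These slabs are disjoint and are determined by $\Pi'$.

*Step 2: small facets force every slab to be occupied.* Let $\mathcal B$ be the event that $\operatorname{conv}\Pi$ is $m$-dimensional and all its facets have diameter less than $\varepsilon$. Each point of the upper boundary lies in a facet whose outer normal has positive last coordinate, and the vertices of that facet also lie on the upper boundary. So, on $\mathcal B$, there are points $(\xi,\bar f(\xi))$ and $(\xi',\bar f(\xi'))$ of $\Pi$ with
$$
\|\xi-\xi_i\|<\varepsilon,\qquad\|\xi'-\xi_i-2\varepsilon\mathbf e_1\|<\varepsilon.
$$
Since $\varepsilon<\|\xi'-\xi_i\|<3\varepsilon$, the second point belongs to $\Pi'$. Thus $\bar f(\xi')=f(\xi')$.

The concave function $\varphi=\bar f-a_i$ therefore satisfies $\varphi(\xi')\le0$. By (11), it is at least $-\delta_i$ on $B(\xi_i,7\varepsilon)$, and this ball contains $2\xi'-\xi$. Hence
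$$
-\delta_i\le\varphi(\xi)\le2\varphi(\xi')-\varphi(2\xi'-\xi)\le\delta_i.
$$
So the first point lies in $T_i$.

*Step 3: some slab is empty.* Second differences telescope along grid lines, so
$$
\sum_i\delta_i\le2(m-1)k^{m-2}\Lambda\rho\le CJ\varepsilon^2.
$$
At least $J/2$ slabs thus have $\delta_i\le2C\varepsilon^2$. Their union has volume $O(\varepsilon^2)$ and hence mass $O(\varepsilon^{2\theta})$. It follows that at least $J/4$ slabs have mass at most $C_2\varepsilon^q$, with $C_2$ deterministic.

Choose $\varepsilon$ so that $C_2n\varepsilon^q=\frac14\log n$. Since $(m-1)/q\ge1/3$, we have $J\gtrsim(n/\log n)^{1/3}$. Given $\Pi'$, the slabs are occupied independently. Hence, for large $n$,
$$
\mathbb P(\mathcal B)\le me^{-cn}+(1-n^{-1/4})^{J/4}\le e^{-n^{1/13}}.
$$
The process $\Pi$ has exactly $n$ points with probability of order $n^{-1/2}$, and on that event its hull has the law of $K_n$. The Borel–Cantelli lemma completes the proof. ∎

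*Proof of Theorem 5.1.* (i) The normal direction of the hyperplane through $m$ independent standard Gaussian points is uniform. By absolute continuity, the normal direction determined by $m$ samples from $\mu$ almost surely avoids any given null set. So, almost surely, $K(u)$ is a single point for every facet normal $u$ of $K_n$ and every $n>m$. By Lemma 2.4, each facet has diameter at most $2D_n^\circ$. Apply Proposition 5.2 and Lemma 2.3. The bound in expectation follows by Fatou's lemma.

(ii) The density is radially nondecreasing in the ball, so an outer shell has the largest mass among sets of a given volume. A shell of width $w$ has volume of order $w$ and mass of order $w^\theta$. This verifies the hypothesis of (i).

Each one-dimensional marginal has density proportional to $(1-s^2)^{q/2-1}$. A cap of height $w\in(0,2]$ thus has mass of order $w^{q/2}$ and diameter of order $\sqrt w$. Therefore $\omega(t)\asymp t^{1/q}$, and Proposition 3.7 applies. For $q\ge2$, the function $t^{1/q-1/2}\ell(t)^{1/2}$ is decreasing. Evaluating it at $(\log n)/(2n)$ gives $\mathbb E D_n\lesssim(\log n/n)^{1/q}$. ∎

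## 6. Examples

Throughout this section, $A=I$ and $g=\frac12\|\cdot\|^2$.

**Example 6.1 (The pixel cube).** Let $\mu$ be uniform on $[0,1]^m$, $m\ge2$. By Theorem 4.1, $r_n\not\to0$. We exhibit explicit observations that cause the failure.

Put $k=m-1$, $s=2e(2n)^{1/k}$ and $y=-s(1,\dots,1,0)$. In the notation of Section 3.2, $Y(x)=s(x_1+\dots+x_k)$. Comparison with a simplex and scaling give
$$
\Phi(r)\le\Big(\frac{er}{sk}\Big)^k,\qquad\Phi(\lambda r)\le\lambda^k\Phi(r)\quad(\lambda\ge1).
$$
Let $Y_1<\dots<Y_n$ be the sample values of $Y$. Then $U_j=\Phi(Y_j)$ are uniform order statistics. With probability at least $1/2$, we have $U_1\ge1/(2n)$. On this event $Y_1\ge2k$, and so
$$
U_j/U_1\le(Y_j/Y_1)^k\le e^{(Y_j-Y_1)/2}.
$$
The largest weight $w_1$ in the tilted sample then satisfies $1/w_1\le\sum_j(U_1/U_j)^2$. This sum has expectation $\sum_j2/(j(j+1))\le2$, so $\mathbb Ew_1\ge1/8$ by the Cauchy–Schwarz inequality.

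The last coordinates of the samples are uniform and independent of the weights. By Jensen's inequality, the last coordinate of the tilted mean has expected error at least $\frac14\mathbb Ew_1$. For $b_n=\nabla L_\mu(y)+y/\alpha$, Lemma 2.3 now gives, for every $n$,
$$
\mathbb E\|x_{\hat\mu_n}(b_n)-x_\mu(b_n)\|\ge\frac1{32(1+\alpha m)},\qquad\max_i|(b_n)_i|\le1+\frac{2e(2n)^{1/(m-1)}}\alpha.
$$

**Example 6.2 (Finite supports and spheres).** If $\mu$ has finite support, then $\omega$ vanishes near $0$, and $\mathbb E D_n=O(n^{-1/2})$. If $\mu$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, then $\omega(t)\asymp t^{1/(m-1)}$. The uniform rate is therefore parametric on the circle, and has exponent $1/(m-1)$ for $m\ge3$.

**Example 6.3 (One extra atom).** In $\mathbb R^3$, give positive mass to $(1,0,0)$ and to each point $(\cos\frac1j,\sin\frac1j,0)$, $j\ge1$. Condition (ii) of Theorem 4.1 holds, so the method is uniformly consistent. Now add an atom at $(0,0,1)$. Every extreme point is still an atom, so the first half of (ii) persists. But $K$ is not a polytope near $(\frac12,0,\frac12)$, and uniform consistency is lost.

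## 7. Conclusion

For compactly supported priors, injective operators and convex, smooth, supercoercive fidelity terms, the cap modulus decides whether empirical MEM converges uniformly in the observation. It also determines the exponent of convergence. In particular, the constant in (1) cannot be made independent of $b$ for any prior with a bounded density in dimension at least two.

Two questions remain open. First, we do not know the best powers of the logarithm in Theorem 3.1. Some loss is necessary: Theorem 5.1(ii) with $m=2$ and $\theta=1/2$ has $\omega(t)\asymp\sqrt t$ and $\mathbb E D_n\asymp\sqrt{\log n/n}$. Second, our upper bound holds for operators with a kernel, but we have no matching characterization in that case.
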